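# Relevant Attributes Characterize List Learning with Attribute Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In list learning with attribute noise, each attribute is flipped at its own unknown rate, at most $\frac12-\gamma$. The learner must output a list containing a hypothesis that is accurate on clean data. Cheraghchi, Grigorescu, Juba, Wimmer and Xie (AISTATS 2021) asked which parameter plays the role of the VC dimension in this model, and which classes remain learnable when the flips are correlated. We answer both questions for classes closed under renaming of attributes.

The parameter is the largest number $k$ of attributes on which a concept depends. For every such class with $k\le n/2$, the optimal list size lies between $2^{\Omega(k)}$ and $(2en)^k$. For small $\gamma$ it is at least $(n/k)^{\Omega(k)}$. This leads to a dichotomy at any fixed small error: either lists of size $\mathrm{poly}(1/\gamma)$ suffice in all dimensions and under all distributions, or lists of size $\mathrm{poly}(n,1/\gamma)$ do not suffice. Under correlated noise, $(n/k)^{\Omega(k)}$ hypotheses are needed already at constant noise rates.

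## 1 Introduction

We consider PAC learning from examples whose labels are correct but whose attributes are randomly corrupted, a model due to Shackelford and Volper [SV88]. The learner sees only corrupted examples and is evaluated on clean ones. When the attributes have different, unknown noise rates, different targets can produce identical observations. Sloan [Slo88] and Goldman and Sloan [GS95] deduced that error $\epsilon$ is unattainable once the rates may exceed $2\epsilon$, even if the target is a single variable.

Cheraghchi, Grigorescu, Juba, Wimmer and Xie [CGJWX21] proposed letting the learner output a list. They proved exponential lower bounds on the list size for parities, majorities and conjunctions, and gave an algorithm for sparse conjunctions under pairwise independent distributions. They left four questions open:

1. Are sparse conjunctions list-learnable without a distributional assumption?
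2. Are sparse threshold functions?
3. Which classes are list-learnable under product noise?
4. Which are list-learnable under general noise?

The last two questions are the subject of this paper. We show that the answer to both depends on how many attributes a concept uses. Every relevant attribute, however rarely it matters, costs a constant factor in the list size. Conversely, under product noise, no attribute costs more than a factor $O(n)$, however complicated the concept is.

### 1.1 The model

We use $\pm1$ notation, write $\odot$ for the coordinatewise product, and take $\log$ in base 2. The binary entropy function is $H_2$. Throughout, $\nu=\frac12-\gamma\in(0,\frac12)$.

Let $\mathcal C$ be a class of functions $\{\pm1\}^n\to\{\pm1\}$. An *instance* consists of a distribution $D$ on $\{\pm1\}^n$, a target $f\in\mathcal C$, and a noise distribution $\rho$ with $\Pr_{\xi\sim\rho}[\xi_i=-1]\le\nu$ for all $i$. Its *observed distribution* is the law of $(x\odot\xi,f(x))$, where $x\sim D$ and $\xi\sim\rho$ are independent. A hypothesis $h$ *covers* the instance if $\Pr_{x\sim D}[h(x)\ne f(x)]\le\epsilon$. Hypotheses may be arbitrary Boolean functions.

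**Definition 1** (following [CGJWX21]). An *$\epsilon$-net* for a distribution $Q$ is a set of hypotheses such that every instance with observed distribution $Q$ is covered by one of them. Let $L(\mathcal C,\epsilon,\nu)$ be the least $\ell$ such that every $Q$ has an $\epsilon$-net of size at most $\ell$, when only product distributions $\rho$ are allowed. Let $L^*(\mathcal C,\epsilon,\nu)$ be the same quantity when all $\rho$ are allowed.

An attribute is *relevant* to $f$ if flipping it changes $f$ on some input. Let $k(\mathcal C)$ be the largest number of relevant attributes of a function in $\mathcal C$.

We call $\mathcal C$ *invariant* if it is closed under permutations of the attributes. A sequence $(\mathcal C_n)$ of invariant classes is an *invariant family* if adding an irrelevant attribute maps $\mathcal C_n$ into $\mathcal C_{n+1}$. Conjunctions, parities, halfspaces, decision trees, DNFs and circuits, with or without a size bound, all form invariant families. Lower bounds need some such assumption, since a class with one member has $L=1$.

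### 1.2 Our results

The first result determines $\log L$ for invariant classes, up to a factor $O(\log n)$ in general and more precisely when $\gamma$ is small.

**Theorem 2.** *Let $\mathcal C$ be invariant, with $1\le k=k(\mathcal C)\le n/2$.*

*(a) For all $0\le\epsilon<\nu/2$,*
$$(1-\nu)\bigl(1-H_2(\epsilon/\nu)\bigr)\,k\ \le\ \log L(\mathcal C,\epsilon,\nu)\ \le\ k\log(2en).$$

*(b) If $\gamma\le\frac14\sqrt{k/n}$, or if $\epsilon=0$, then*
$$\log L(\mathcal C,\epsilon,\nu)\ \ge\ (1-22\epsilon)\,k\log\lfloor n/k\rfloor-2k .$$

The lower bound in (a) is exponential as soon as $\nu>2\epsilon$, which is the threshold of Goldman and Sloan. In the setting of (b) with $k=n^{o(1)}$, the list size is $n^{(1-O(\epsilon)\pm o(1))k}$, so $k$ is the exact exponent as $\epsilon\to0$.

The upper bound needs neither invariance nor $k\le n/2$. In particular, conjunctions, halfspaces and the class of *all* Boolean functions each have list size $2^{\tilde\Theta(n)}$, although their VC dimensions range from about $n$ to $2^n$. Appendix A gives a finite-sample algorithm with a comparable list size.

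It was also asked in [CGJWX21] whether $O(\log n)$-sparse functions have polynomial-size lists. Corollary 8 shows that, even at a constant noise rate, no invariant class with $k=\Theta(\log n)$ has lists of size $\mathrm{poly}(n,1/\epsilon)$.

The second result removes $n$ from the upper bound while keeping the dependence on $1/\gamma$ polynomial. Write $\chi_A(x)=\prod_{i\in A}x_i$. The *weight* of $f$ is the minimum of $\sum_A|\hat p(A)|$ over polynomials $p=\sum_A\hat p(A)\chi_A$ with $f(x)p(x)\ge1$ for all $x$.

**Theorem 3.** *Suppose every $f\in\mathcal C$ has at most $k$ relevant attributes and weight at most $W$. Then for all $n$ and $0<\epsilon\le\frac12$,*
$$L(\mathcal C,\epsilon,\nu)\ \le\ (1/\gamma)^{O(k^2+kW^2\log(1/\epsilon))}.$$

Taking $p=f$ shows that $W=2^{k/2}$ is always admissible. Hence the theorem applies to all $k$-juntas, including sparse conjunctions and threshold functions.

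The weight is $O(1)$ for conjunctions and parities, $O(k)$ for majorities, and $O(s)$ for decision trees with $s$ leaves or DNFs with $s$ literals. So for fixed $0<\epsilon<\nu/2$ and $n\ge2s$, the last two classes have $\Omega(s)\le\log L\le O(s^3)$. For decision trees of depth $d$ and $n\ge 2^{d+1}$, the list size is $2^{2^{\Theta(d)}}$.

The third result shows that these upper bounds depend on the independence of the flips.

**Theorem 4.** *Let $\mathcal C$ be invariant, with $1\le k=k(\mathcal C)\le n/2$. Then*
$$\log L^*(\mathcal C,\epsilon,\nu)\ \ge\ (1-4\epsilon/\nu)\,k\log\lfloor n/k\rfloor-2k .$$
*If $\mathcal C$ is the class of all $k$-juntas and $\epsilon\le\nu/8$, then $\log L^*=\Theta(2^k+k\log(n/k))=\Theta(\log|\mathcal C|)$.*

Together these give the following dichotomy.

**Corollary 5.** *Let $(\mathcal C_n)$ be an invariant family and fix $0<\epsilon\le1/50$. The following are equivalent.*

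1. *$\sup_n k(\mathcal C_n)<\infty$.*
2. *$L(\mathcal C_n,\epsilon,\nu)\le(1/\gamma)^{O(1)}$ for all $n$ and $\nu$.*
3. *$L(\mathcal C_n,\epsilon,\nu)\le(n/\gamma)^{O(1)}$ for all $n$ and $\nu$.*
4. *For some $\nu>2\epsilon$, $\sup_nL(\mathcal C_n,\epsilon,\nu)<\infty$.*
5. *For some $\nu\ge8\epsilon$, $L^*(\mathcal C_n,\epsilon,\nu)$ is bounded by a polynomial in $n$.*

### 1.3 Further discussion of related work

Conjunctions are learnable with a single hypothesis when all noise rates are equal [SV88, GS95] or when the rates are known [DG95]. Bshouty, Jackson and Tamon [BJT03] treat general noise under the uniform distribution by Fourier methods. Our inversion of the noise operator is the standard one from this literature.

The closest work is [CGJWX21]. Its lower bounds pair each relevant attribute with a noisy copy, building on [Slo88, GS95], and we start from the same device. Those bounds concern noise-sensitive symmetric functions, and $k$-conjunctions with $\epsilon<1/(8k)$. Theorem 2 applies to every function, although for parities and majorities their bounds permit larger $\epsilon$. Their upper bound comes with an efficient algorithm, whereas Theorem 3 is combinatorial.

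The term "list learning" is also used for multiclass prediction with a list of labels per input [CP23]. That is a different model.

### 1.4 Highlights of techniques

**The lower bounds.** We hide each relevant attribute in a block of decoys, so that the observed distribution does not depend on the hiding places. A clean example tests one randomly chosen attribute, at an input where that attribute is sensitive. Different attributes may be tested at different inputs, which is why the number of relevant attributes matters rather than the sensitivity. An entropy argument shows that an accurate hypothesis must carry information about most of the hiding places.

**The upper bounds.** Once the observed distribution is fixed, the clean probabilities are polynomials in the inverse noise correlations. No clean input carries both labels, so these parameters lie on an algebraic set. One hypothesis serves an entire irreducible component, and Bézout's inequality counts the components.

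For Theorem 3, a sunflower argument [ER60] reduces to the case of many candidate targets that are disjoint outside a common core. An average of their noise-corrected polynomials predicts the label. The difficulty is that the hypothesis runs on clean data, so the right corrections depend on the true noise rates of all these attributes. There are $\gamma^{-\Theta(k)}$ such rates, and enumerating them would take a list exponential in that number. We instead adjust the corrections by multiplicative updates, whose number is only logarithmic in $1/\gamma$. The list records possible update sequences, in the spirit of the construction of experts from a mistake bound in [BPS09].

### 1.5 Open problems

For constant $\epsilon$ and $\gamma$, a gap remains for juntas of large weight. Our bounds give only $\Omega(k)\le\log L\le O(k\min\{\log n,2^k\})$.

**Question.** For constant $\epsilon$ and $\gamma$, do all $k$-juntas have nets of size $2^{\mathrm{poly}(k)}$?

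**Question.** Is there a combinatorial characterization for classes that are not invariant?

## 2 Lower Bounds

### 2.1 Lower bounds from hiding gadgets

A *hiding gadget* of width $R\ge2$ is a collection of pairs $(\alpha_j,\rho_j)_{j\in[R]}$ of distributions on $\{\pm1\}^R$ with two properties:

- If $u\sim\alpha_j$, then $u_j=1$ with probability one.
- For independent $u\sim\alpha_j$ and $\xi\sim\rho_j$, the law of $u\odot\xi$ does not depend on $j$.

Given a distribution $\mu$ on $[R]$, draw $j\sim\mu$, then $u\sim\alpha_j$, and an independent uniform sign $s$. Let $\mathrm{err}(\mu)$ be the least probability of error in guessing $s$ from the vector $su$. Let $\mathrm{ent}(\mu)=H(j\mid u)$.

**Lemma 6.** *Let $\mathcal C$ be invariant, let $k=k(\mathcal C)\ge1$, and fix a hiding gadget of width $R\le n/k$. There are $R^k$ instances with a common observed distribution, each with a product of $k$ of the $\rho_j$ as its noise, such that every set $\mathcal H$ covering them satisfies the following.*

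*(a) If $\Psi$ is concave and nondecreasing, and $\mathrm{ent}(\mu)\le\Psi(\mathrm{err}(\mu))$ for all $\mu$, then*
$$\log|\mathcal H|\ge k\bigl(\mathrm{ent}(\mathrm{uniform})-\Psi(\epsilon)\bigr).$$

*(b) Suppose $\mathrm{err}(\mu)\ge\kappa>0$ whenever $\mu$ is uniform on two distinct indices. Suppose also that some distribution $\bar\alpha$ satisfies $\alpha_j\le2\bar\alpha$ pointwise for all $j$. Then*
$$\log|\mathcal H|\ge k\bigl((1-\epsilon/\kappa)\log R-2\bigr).$$

*Proof.* Take $f\in\mathcal C$ with $k$ relevant attributes and regard it as a function on $\{\pm1\}^k$. For each $i\in[k]$, fix an input $v^{(i)}$ at which flipping coordinate $i$ changes $f$. Split $Rk$ of the attributes into blocks $x^1,\dots,x^k$ of size $R$. All other attributes are constant and noiseless.

For $a\in[R]^k$, define an instance as follows.

- The target is $f(x^1_{a_1},\dots,x^k_{a_k})$, which lies in $\mathcal C$ by invariance.
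- To draw $x$, choose $i\in[k]$ and $s\in\{\pm1\}$ uniformly, and let $v$ be $v^{(i)}$ with its $i$th entry replaced by $s$. Independently draw $u^l\sim\alpha_{a_l}$ for each $l$, and put $x^l=v_lu^l$.
- The noise is $\xi^l\sim\rho_{a_l}$ on block $l$, independently across blocks.

The label is $f(v)$ and the observed blocks are $v_l(u^l\odot\xi^l)$. Hence the observed distribution does not depend on $a$.

(a) Let $a$ be uniform, let $h=h_a\in\mathcal H$ cover instance $a$, and write $u=(u^1,\dots,u^k)$. Let $\mu_i$ be the conditional law of $a_i$ given $h$ and $u^{-i}=(u^l)_{l\ne i}$. Given $(a_i,h,u^{-i})$, the vector $u^i$ still has law $\alpha_{a_i}$.

Condition on the tested index $i$, on $h$ and on $u^{-i}$. Then every block except $x^i=su^i$ is fixed, and the label equals $s$ up to a fixed sign. So $h$ errs with probability at least $\mathrm{err}(\mu_i)$. Averaging gives
$$\frac1k\sum_i\mathbb E\,\mathrm{err}(\mu_i)\le\epsilon .$$
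The pairs $(a_i,u^i)$ are independent, so
$$k\cdot\mathrm{ent}(\mathrm{uniform})=H(a\mid u)\le H(h)+\sum_iH(a_i\mid h,u)=H(h)+\sum_i\mathbb E\,\mathrm{ent}(\mu_i).$$
By Jensen's inequality, the right side is at most $\log|\mathcal H|+k\Psi(\epsilon)$.

(b) The function $\mathrm{err}$ is a minimum of linear functions of $\mu$, so it is concave. Also, $\mu$ is the average of the uniform distributions on $\{j,j'\}$ for independent $j,j'\sim\mu$. Therefore
$$\mathrm{err}(\mu)\ge\kappa\Pr[j\ne j']\ge\kappa\,(1-\max_j\mu_j).$$
Fano's inequality gives $\mathrm{ent}(\mu)\le H(\mu)\le1+(1-\max_j\mu_j)\log R$. We may thus take $\Psi(\theta)=1+(\theta/\kappa)\log R$.

Finally, $I(j;u)\le\max_j\mathrm{KL}(\alpha_j\|\bar\alpha)\le1$, so $\mathrm{ent}(\mathrm{uniform})\ge\log R-1$. Now apply (a). ∎

**Remark.** The lemma also applies to randomized learners with any number of samples. If a learner succeeds with probability at least $\frac12$ on each instance, then with positive probability the union of $\lceil k\log R\rceil+1$ independent outputs covers all $R^k$ instances.

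### 2.2 Product noise

**Theorem 7.** *Let $\mathcal C$ be invariant, with $1\le k=k(\mathcal C)\le n/2$. If $\epsilon<\nu/2$, then*
$$\log L(\mathcal C,\epsilon,\nu)\ge(1-\nu)\bigl(1-H_2(\epsilon/\nu)\bigr)k .$$
*Moreover, for every $\epsilon\ge0$ and every integer $2\le R\le n/k$,*
$$\log L(\mathcal C,\epsilon,\nu)\ge k\bigl((1-\epsilon/\kappa)\log R-2\bigr),\qquad\text{where }\kappa=\frac\nu4(1-4\gamma^2)^{R-2}.$$

*Proof.* Under $\alpha_j$, let $u_j=1$ and let every other coordinate be $-1$ independently with probability $\nu$. Let $\rho_j$ flip coordinate $j$ with probability $\nu$ and no other coordinate. The coordinates of $u\odot\xi$ are then independent, each equal to $-1$ with probability $\nu$. So this is a hiding gadget with product noise.

First let $R=2$. With probability $1-\nu$ we have $u=(1,1)$, whatever $j$ is, and otherwise $u$ determines $j$. Hence $\mathrm{ent}(\mu)=(1-\nu)H(\mu)$. When the two entries of $su$ differ, guessing $s$ is equivalent to guessing $j$, and $su$ carries no information about $j$. Hence $\mathrm{err}(\mu)=\nu\min(\mu_1,\mu_2)$. Lemma 6(a) with $\Psi(\theta)=(1-\nu)H_2(\min\{\theta/\nu,\frac12\})$ gives the first bound.

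For general $R$, let $\bar\alpha$ be the law of $u\odot\xi$. Then $\alpha_j\le\bar\alpha/(1-\nu)\le2\bar\alpha$. Let $\mu$ be uniform on $\{j,j'\}$. With probability $\nu$, entries $j$ and $j'$ of $su$ differ. Given this event, those two entries are independent of $s$ and the remaining entries, so $s$ must be guessed from $R-2$ independent $\nu$-noisy copies of itself.

For two equally likely distributions $P$ and $P'$, the least testing error is
$$\tfrac12\sum\min(P,P')\ \ge\ \tfrac14\Bigl(\sum\sqrt{PP'}\Bigr)^2,$$
by Cauchy–Schwarz. Here the right side is $\frac14(4\nu(1-\nu))^{R-2}$. Since $4\nu(1-\nu)=1-4\gamma^2$, we get $\mathrm{err}(\mu)\ge\kappa$, and Lemma 6(b) applies. ∎

This proves the lower bound in Theorem 2(a). For Theorem 2(b), take $R=\lfloor n/k\rfloor$. The case $\epsilon=0$ is immediate. If $\gamma\le\frac14\sqrt{k/n}$, then $\nu\ge\frac14$ and $(1-4\gamma^2)^{R-2}\ge1-4\gamma^2R\ge\frac34$, so $\kappa\ge\frac3{64}>\frac1{22}$.

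**Corollary 8.** *Fix $\nu$. If $\mathcal C$ is invariant and $k(\mathcal C)=\Theta(\log n)$, then $L(\mathcal C,1/n,\nu)\ge n^{\Omega(\log\log n)}$.*

*Proof.* Take $R=\lfloor c\log n\rfloor$, with $c=c(\nu)>0$ small enough that $(1-4\gamma^2)^R\ge n^{-1/2}$. For large $n$ we then have $\epsilon/\kappa\le\frac12$ in Theorem 7. ∎

### 2.3 Correlated noise

Below, $\delta_{\mathbf 1}$ is the point mass on the all-ones vector and $U$ is the uniform distribution on the cube in question.

*Proof of Theorem 4.* Let $R=\lfloor n/k\rfloor$, and let $U_j^{\pm}$ be uniform on $\{u:u_j=\pm1\}$. Put $p=\nu/(1-\nu)$ and
$$\alpha_j=(1-p)\delta_{\mathbf 1}+pU_j^+,\qquad\rho_j=(1-\nu)\delta_{\mathbf 1}+\nu U_j^- .$$
Under $\rho_j$, each coordinate is flipped with probability at most $\nu$. The convolution of $\alpha_j$ and $\rho_j$ is
$$(1-2\nu)\delta_{\mathbf 1}+\nu U_j^++\nu U_j^-=(1-2\nu)\delta_{\mathbf 1}+2\nu U,$$
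so this is a hiding gadget. It satisfies $\alpha_j\le2\bigl((1-p)\delta_{\mathbf 1}+pU\bigr)$.

If $\mu$ is uniform on $\{j,j'\}$, then entries $j$ and $j'$ of $su$ differ with probability $p/2$. Given that they differ, $su$ is uniform on all such vectors, whatever $s$ is. Thus $\mathrm{err}(\mu)\ge p/4\ge\nu/4$, and Lemma 6(b) gives the first assertion.

Now let $\mathcal C$ be the class of all $k$-juntas and let $\epsilon\le\nu/8$. We use the first $k$ attributes and keep the rest constant. Consider the $2^{2^{k-1}-1}$ functions $f$ on $\{\pm1\}^k$ that are odd in $x_1$ and have $f(\mathbf 1)=1$. For each, let $F=fU$, a signed measure of total mass zero. Put $q=\nu/(1+\nu)$ and
$$\alpha_f=(1-q)\delta_{\mathbf 1}+q(U+F),\qquad\rho_f=(1-\nu)\sum_{i\ge0}(-\nu)^iF^{*i}+\nu U,$$
where $F^{*i}$ is the $i$-fold convolution and $F^{*0}=\delta_{\mathbf 1}$.

The measure $\alpha_f$ is a distribution supported on $f^{-1}(1)$. For $i\ge1$ we have $|F^{*i}|\le U$ pointwise, and $(1-\nu)\sum_{i\ge1}\nu^i=\nu$. Therefore $\rho_f\ge(1-\nu)\delta_{\mathbf 1}$. As $\rho_f$ has total mass one, it is an admissible noise distribution. Writing $\alpha_f=(1-q)(\delta_{\mathbf 1}+\nu F)+qU$ shows that
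$$\alpha_f*\rho_f=(1-q)(1-\nu)\delta_{\mathbf 1}+\bigl((1-q)\nu+q\bigr)U,$$
which does not depend on $f$.

To draw a clean example, choose a uniform sign $y$ and $u\sim\alpha_f$, and set $x=(yu_1,u_2,\dots,u_k)$. Then $f(x)=y$, and under noise $\rho_f$ the observed distribution is the same for all $f$.

The law of $x$ is at least $qU$. So a hypothesis covering this instance differs from $f$ on at most an $\epsilon/q\le\frac3{16}$ fraction of the cube, and hence on at most that fraction of one of the two halves $\{x_1=\pm1\}$. Either half determines $f$. One hypothesis therefore covers at most $2\cdot2^{H_2(3/16)2^{k-1}}$ instances, and
$$\log L^*\ge\bigl(1-H_2(3/16)\bigr)2^{k-1}-2 .$$

We also have $\log L^*\ge\frac k2\log\lfloor n/k\rfloor-2k$ by the first assertion, and $\log L^*\ge k/5$ by Theorem 7. A positive combination of these three bounds gives $\log L^*=\Omega(2^k+k\log(n/k))$. Conversely, $\log L^*\le\log|\mathcal C|\le2^k+k\log(en/k)$. ∎

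## 3 Upper Bounds

### 3.1 Definitions and some basic facts

In this section all noise is product noise, the observed distribution $Q$ is fixed, and all instances have observed distribution $Q$. We assume $k\ge1$, since a class of constants has $L\le1$.

We write the flip probability of attribute $i$ as $(1-e^{-t_i})/2$, where $0\le t_i\le T:=\ln\frac1{2\gamma}$. This probability is at most $t_i/2$. An instance is now a triple $(D,f,t)$.

Let $N_t$ be the operator that applies this noise to a distribution on labeled examples $(x,y)$. For each set $A$ and label $c$, it multiplies $\mathbb E[\chi_A(x)1_{y=c}]$ by $\prod_{i\in A}e^{-t_i}$. Consequently $N_t$ is injective and $N_sN_t=N_{s+t}$.

For $S\subseteq[n]$ of size $k$, $v\in\{\pm1\}^S$ and $c\in\{\pm1\}$, define a polynomial in $r=(r_i)_{i\in S}$ by
$$q_{v,c}(r)=2^{-k}\sum_{A\subseteq S}\chi_A(v)\;\mathbb E_{(\tilde x,y)\sim Q}\bigl[\chi_A(\tilde x)1_{y=c}\bigr]\prod_{i\in A}r_i .\tag{1}$$
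Fourier inversion gives the following.

**Fact 9.** *If $N_tP=Q$ and $r_i=e^{t_i}$ for $i\in S$, then $q_{v,c}(r)=\Pr_P[x_S=v,\ y=c]$.*

### 3.2 A net with zero error

We use Bézout's inequality in the following form [Hei83, Theorem 1]. Let $Y\subseteq\mathbb C^k$ be an irreducible variety, and let $g$ be a polynomial of degree at most $d$ that does not vanish identically on $Y$. Then the irreducible components of $Y\cap\{g=0\}$ have smaller dimension than $Y$, and their degrees sum to at most $d\deg Y$.

Let $X$ be the common zero set of any number of polynomials of degree at most $d$. Then $Y\cap X$ is a union of at most $d^{\dim Y}\deg Y$ irreducible varieties. Indeed, either $Y\subseteq X$, or we cut $Y$ by one of the polynomials and use induction on the dimension. In particular, $X$ is a union of at most $d^k$ irreducible varieties.

**Theorem 10.** *If $k(\mathcal C)\le k\le n$, then $L(\mathcal C,0,\nu)\le\binom nk(2k)^k\le(2en)^k$.*

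*Proof.* For each $S$ of size $k$, let
$$X_S=\{r\in\mathbb C^S:\ q_{v,1}(r)\,q_{v,-1}(r)=0\ \text{ for all }v\in\{\pm1\}^S\}.$$
This set is a union of at most $(2k)^k$ irreducible varieties $Y$. By irreducibility, for each such $Y$ and each $v$, at least one of $q_{v,1}$ and $q_{v,-1}$ vanishes on all of $Y$. Choose $h_Y(v)\in\{\pm1\}$ so that $q_{v,-h_Y(v)}$ vanishes on $Y$. The net consists of the functions $x\mapsto h_Y(x_S)$, over all $S$ and $Y$.

Given an instance $(D,f,t)$, choose $S$ containing the relevant attributes of $f$, and let $r_i=e^{t_i}$. Since $x_S$ determines the label, Fact 9 shows that $r\in X_S$. Take a $Y$ containing $r$. Then
$$\Pr_D[h_Y(x_S)\ne f(x)]=\sum_vq_{v,-h_Y(v)}(r)=0 .\qquad∎$$

This completes the proof of Theorem 2.

### 3.3 Proof of the dimension-free bound

We now prove Theorem 3. Note that $W\ge1$.

#### 3.3.1 Correcting unknown attenuations

Suppose the coordinates of a bounded random vector $\beta$ are attenuated by unknown factors $\lambda_i$. We want gains $g_i$ that undo the attenuation in a weighted sum. The next lemma provides a short list of candidates for $g$. Its size depends only logarithmically on the number of possible vectors $\lambda$.

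**Lemma 11.** *Let $I$ be a finite set with weights $\omega_i\ge0$ of total at most $W$, where $W\ge1$. Let $\beta$ be a random vector in $[-1,1]^I$. Let $\tau,\eta\in(0,1)$, let $\Lambda\subseteq[\tau,1]^I$ be finite and nonempty, and put $N=\lceil64W^2\ln(1/\tau)\rceil$. There is a set $\mathcal G\subseteq[1,1/\tau]^I$ with*
$$|\mathcal G|\le(N+1)\bigl\lceil\eta^{-N}\ln(2|\Lambda|)\bigr\rceil$$
*such that for every $\lambda\in\Lambda$, some $g\in\mathcal G$ satisfies*
$$\Pr\Bigl[\sum_i\omega_i(g_i\lambda_i-1)\beta_i\le-\tfrac14\Bigr]\le\eta .\tag{2}$$

*Proof.* Put $\theta=1/(8W)$. An *update* of $g$ by $\beta$ replaces each $g_i$ with $g_i(1+\theta\beta_i)$ and then clips it to $[1,1/\tau]$. A *run* starts from the all-ones vector $g^0$ and produces $g^1,\dots,g^N$ by updating with independent copies of $\beta$. Runs are defined without reference to $\lambda$.

Fix $\lambda$. Call a value of $\beta$ a *mistake* for $g$ if the event in (2) holds. Consider the potential
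$$\Phi(g)=\sum_i\omega_i\,\varphi(g_i\lambda_i),\qquad\varphi(u)=u-1-\ln u\ge0 .$$
Initially $\Phi(g^0)\le W\ln(1/\tau)$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, the multiplicative step changes $\varphi(g_i\lambda_i)$ by
$$\theta\beta_ig_i\lambda_i-\ln(1+\theta\beta_i)\le\theta(g_i\lambda_i-1)\beta_i+\theta^2 .$$
Clipping cannot increase $\varphi(g_i\lambda_i)$, because this function of $g_i$ is convex and has its minimum at $1/\lambda_i\in[1,1/\tau]$. So an update by a mistake lowers $\Phi$ by at least $\theta/4-\theta^2W=1/(64W)$. It follows that no sequence of $N+1$ updates from $g^0$ consists entirely of mistakes.

As long as no vector of the run has satisfied (2), the next draw is a mistake with conditional probability greater than $\eta$. Hence, with probability at least $\eta^N$, every draw is a mistake until either (2) holds or the run ends. On this event, some vector of the run satisfies (2). Otherwise all $N$ draws would be mistakes, and $g^N$ would admit one more.

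Now take $\lceil\eta^{-N}\ln(2|\Lambda|)\rceil$ independent runs and let $\mathcal G$ contain all their vectors. A given $\lambda$ is missed with probability at most $1/(2|\Lambda|)$. A union bound finishes the proof. ∎

#### 3.3.2 Many disjoint candidates

Set
$$\eta=\frac\epsilon8,\qquad\sigma=\gamma^k,\qquad\Delta=\frac{\eta}{4Wk},\qquad m=\bigl\lceil128W^2\sigma^{-4}\ln(1/\eta)\bigr\rceil .$$
Note that $e^{-kT}\ge\sigma$.

A *pattern* is a pair $(K,b)$, where $K\subseteq[n]$ and $b\in[0,T]^K$ has entries that are multiples of $\Delta$. We extend $b$ by zero outside $K$. An instance $(D,f,t)$ *fits* the pattern if every $i\in K$ is relevant to $f$ and satisfies $b_i\le t_i<b_i+\Delta$. The *petal* of a fitting instance is its set of relevant attributes outside $K$. The pattern is *rich* if there are $m$ fitting instances, repetitions allowed, with pairwise disjoint petals.

**Lemma 12.** *The instances that fit a rich pattern are covered by a set of $(1/\gamma)^{O(kW^2\log(1/\epsilon))}$ hypotheses.*

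*Proof.* For a fitting instance $(D,f,t)$, let $P$ be the law of $(x,f(x))$ and put $Q'=N_{t-b}P$. Since $N_bQ'=Q$ and $N_b$ is injective, $Q'$ is the same for all fitting instances. Let $(z,y)\sim Q'$.

*Step 1: a weighted sum with a margin.* Let $(D_j,f_j,t^j)$, for $j\in[m]$, be fitting instances with disjoint petals $B_j$. Choose polynomials $p_j$ with $f_jp_j\ge1$ and $\sum_A|\hat p_j(A)|\le W$. By fixing irrelevant variables, we may assume that $p_j$ involves only $K\cup B_j$.

Let $I=\{(j,A):j\in[m],\ A\subseteq K\cup B_j\}$, so $|I|\le m2^k$. Write
$$\frac1m\,p_j=\sum_A\omega_{j,A}\,\psi_{j,A},\qquad\omega_{j,A}\ge0,\quad\psi_{j,A}=\pm\chi_A .$$
Then $\sum_A\omega_{j,A}\le W/m$ for each $j$. Let $Z_{<j}=(y,z_K,z_{B_1},\dots,z_{B_{j-1}})$, and define
$$c_{j,A}=\prod_{i\in A\cap B_j}e^{-t^j_i}\in[\sigma,1],\qquad\beta_{j,A}=\frac{\mathbb E[\,y\,\psi_{j,A}(z)\mid Z_{<j}]}{c_{j,A}} .$$
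The vector $\beta$ is a fixed function of $(z,y)$. We claim that
$$|\beta_{j,A}|\le1\qquad\text{and}\qquad\Pr\Bigl[\sum_{I}\omega_{j,A}\beta_{j,A}<\tfrac34\Bigr]\le\eta .\tag{3}$$

To see this, fix $j$ and generate $(z,y)$ from the $j$th instance: draw $x\sim D_j$, put $y=f_j(x)$, and apply noise $t^j-b$ to $x$. The noise on $B_j$ has parameters $t^j_i$ and is independent of $(x,Z_{<j})$. Therefore
$$\beta_{j,A}=\mathbb E[\,y\,\psi_{j,A}(z_K,x_{B_j})\mid Z_{<j}]\in[-1,1].$$
The quantity $y\,p_j(z_K,x_{B_j})$ is at least $1$ when $z_K=x_K$, and it is always at least $-W$. Hence
$$m\sum_A\omega_{j,A}\beta_{j,A}\ge1-2W\zeta_j,\qquad\text{where }\zeta_j=\Pr[z_K\ne x_K\mid Z_{<j}].$$
Each $\zeta_j$ is a nonnegative function of $(z,y)$ with mean at most $k\Delta/2$. Markov's inequality, applied to $\frac1m\sum_j\zeta_j$, bounds the probability in (3) by $4Wk\Delta=\eta$.

*Step 2: the hypotheses.* Let $M=\lceil8W/\sigma^2\rceil$, and let $\Lambda$ be the set of vectors in $[\sigma^2,1]^I$ whose entries are multiples of $1/M$. Apply Lemma 11 with $\tau=\sigma^2$ to obtain $\mathcal G$. Since $\ln|\Lambda|\le m2^k\ln M$, we have
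$$\log|\mathcal G|=O\bigl(kW^2\log(1/\gamma)\log(1/\epsilon)\bigr).$$
For $g\in\mathcal G$, put
$$F_g=\sum_I\omega_{j,A}\,g_{j,A}\,\psi_{j,A}.$$
Given $x$, let $x^*$ be obtained by applying noise with parameter $T$ to each attribute outside $K$. Define $h_g(x)$ to be the more likely value of $\mathrm{sign}\,F_g(x^*)$, with $\mathrm{sign}\,0=1$ and ties broken arbitrarily.

*Step 3: accuracy.* Fix any fitting instance $(D,f,t)$. Draw $x\sim D$ and put $y=f(x)$. Obtain $w$ from $x^*$ by applying noise $t_i-b_i$ to each $i\in K$. Then $\Pr[w\ne x^*]\le k\Delta/2\le\eta$.

The total noise taking $x$ to $w$ is $t-b$, plus an additional $T-t_i\ge0$ on each $i\notin K$. So $(w,y)$ has the law of $(z\odot\xi,y)$, where $(z,y)\sim Q'$ and $\xi$ is independent product noise with parameters $0$ on $K$ and $T-t_i$ elsewhere. We work with this representation. Put
$$\lambda_{j,A}=c_{j,A}\,\mathbb E\,\chi_A(\xi)\in[\sigma^2,1].$$
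Conditioned on $Z_{<j}$ and $\xi_{B_1},\dots,\xi_{B_{j-1}}$, the mean of $y\,\psi_{j,A}(w)$ is $\lambda_{j,A}\beta_{j,A}$. Thus
$$d_j=\sum_A\omega_{j,A}\,g_{j,A}\bigl(y\,\psi_{j,A}(w)-\lambda_{j,A}\beta_{j,A}\bigr)$$
is a martingale difference sequence with $|d_j|\le2W/(m\sigma^2)$. For any fixed $g\in\mathcal G$, Azuma's inequality gives
$$\Pr\Bigl[\sum_jd_j\le-\tfrac14\Bigr]\le\exp\Bigl(-\frac{m\sigma^4}{128W^2}\Bigr)\le\eta .\tag{4}$$

Round $\lambda$ up to $\tilde\lambda\in\Lambda$, and take $g\in\mathcal G$ satisfying (2) for $\tilde\lambda$. Omitting the indices $(j,A)$,
$$yF_g(w)=\sum_I\omega\beta+\sum_I\omega(g\tilde\lambda-1)\beta+\sum_I\omega g(\lambda-\tilde\lambda)\beta+\sum_jd_j .$$
The third sum has absolute value at most $W/(\sigma^2M)\le\frac18$. By (3), (2) and (4), except with probability $3\eta$,
$$yF_g(w)\ge\tfrac34-\tfrac14-\tfrac18-\tfrac14>0 .$$
Therefore $\Pr[\mathrm{sign}\,F_g(x^*)\ne f(x)]\le4\eta$. Whenever $h_g(x)\ne f(x)$, this sign is wrong with conditional probability at least $\frac12$. So $h_g$ has error at most $8\eta=\epsilon$. ∎

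#### 3.3.3 Putting everything together

*Proof of Theorem 3.* We build a tree of patterns rooted at the empty pattern, keeping only patterns that some instance fits. The rich patterns are the leaves.

Suppose $(K,b)$ is not rich. Then every fitting instance has a nonempty petal, because an instance with an empty petal could be repeated $m$ times. In particular, $|K|<k$. Take a maximal collection of fitting instances with disjoint petals. It has fewer than $m$ members, so the union $V$ of their petals has fewer than $mk$ elements. By maximality, $V$ meets the petal of every fitting instance.

The children of $(K,b)$ are obtained by adding one $i\in V$ to $K$ and choosing a value for $b_i$. Every instance that fits $(K,b)$ fits one of these children.

The tree has depth at most $k$, and each node has at most $mk(1+T/\Delta)$ children. So the logarithm of the number of leaves is
$$O\bigl(k^2\log(1/\gamma)+k\log(W/\epsilon)\bigr).$$
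Every instance fits some leaf. The union over the leaves of the sets from Lemma 12 is an $\epsilon$-net of the claimed size. ∎

*Proof of Corollary 5.* Condition 1 implies condition 2 by Theorem 3 with $W=2^{k/2}$, and condition 2 implies conditions 3 and 4. Condition 1 implies condition 5 because $|\mathcal C_n|\le2^{2^k}n^k$.

Suppose condition 1 fails. Then there are arbitrarily large $k$ such that, for all large $n$, the class $\mathcal C_n$ contains an invariant subclass with parameter exactly $k$. Apply the lower bounds to this subclass. Theorem 2(a) contradicts condition 4. Theorem 2(b) with $\gamma=\frac14\sqrt{k/n}$ gives $L\ge4^{-k}\lfloor n/k\rfloor^{k/2}$, contradicting condition 3. Theorem 4 gives the same bound on $L^*$ for every $\nu\ge8\epsilon$, contradicting condition 5. ∎

## Appendix A: A finite-sample algorithm

**Theorem 13.** *Let $0<\epsilon,\delta<1$ and $T=\ln\frac1{2\gamma}$. Under product noise, $k$-juntas can be list-learned with error $\epsilon$ and failure probability $\delta$ from $O(\gamma^{-2k}\epsilon^{-2}\log(2/\delta))$ examples. The list has size at most $(en(1+2T/\epsilon))^k$, and the running time is polynomial in these two bounds.*

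*Proof.* Put $\Delta=\epsilon/(2k)$. Enumerate all sets $S$ of size $k$ and all $b\in[0,T]^S$ whose entries are multiples of $\Delta$. For each pair, evaluate (1) at $r_i=e^{b_i}$, with empirical means in place of the expectations, and call the results $\hat q_{v,c}$. Add to the list the hypothesis
$$h(x)=\arg\max_c\hat q_{x_S,c}.$$
The list has size at most $\binom nk(1+2kT/\epsilon)^k\le(en(1+2T/\epsilon))^k$.

For the true instance $(D,f,t)$, fix an $S$ containing the relevant attributes, and let $b$ be $t_S$ rounded down. By Fact 9, the exact values $q_{v,c}$ give the law of $(x'_S,f(x))$, where $x'_S$ is $x_S$ with noise $t_S-b$ applied. We have $\Pr[x'_S\ne x_S]\le k\Delta/2=\epsilon/4$.

Under this law, $f$ has error at most $\epsilon/4$. By the choice of $h$, its error exceeds that of $f$ by at most $\|\hat q-q\|_1$. Passing back to $D$ costs another $\epsilon/4$, so
$$\Pr_D[h\ne f]\le\epsilon/2+\|\hat q-q\|_1 .$$

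If all $2^{k+1}$ empirical means for this one set $S$ are accurate to within $\theta$, then Cauchy–Schwarz and Parseval's identity give
$$\|\hat q-q\|_1\le2\cdot2^{k/2}(2\gamma)^{-k}\theta .$$
Choose $\theta$ to make the right side equal to $\epsilon/2$. By Hoeffding's inequality and a union bound,
$$O\bigl((2\gamma^2)^{-k}\epsilon^{-2}(k+\log(2/\delta))\bigr)=O\bigl(\gamma^{-2k}\epsilon^{-2}\log(2/\delta)\bigr)$$
examples suffice. ∎
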